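# Stable List Decoding of K-Sparse Vectors from K + ηn Designed Measurements and Its Application to Truncated ℓ_p Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighted ℓ_1 algorithms and ℓ_p minimization aim at sparse solutions of $m$ linear equations that ℓ_1 minimization misses. Uniqueness conditions such as the truncated null space property do not say how to compute these solutions, and they cannot hold beyond $m/2$ unknown nonzero entries. In this paper, we reach nearly $m$ entries by allowing a bounded list of answers. For every fixed $\eta\in(0,1)$, all large $n$ and $\eta n\le m\le n$, we construct deterministically an $m\times n$ matrix $A$ with the following property. For every $b$, $\tau>0$ and $K\le m-\eta n$, the solutions of $Ax=b$ within ℓ_1 distance $\tau$ of a $K$-sparse vector are covered by $L$ balls of radius $C\tau$. The centers are computed in time polynomial in $n$ and the logarithm of the relative accuracy. The constants $L$ and $C$ are very large, but depend only on $\eta$. For matrices of the same family and sufficiently small $p$, we also prove a truncated null space property of nearly optimal order, and we minimize $\|x\|_p^p$ subject to $Ax=b$ within a factor $1+\eta$ for every $b$, by one reweighted ℓ_1 step from computed starting points.

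**Keywords.** ℓ_p minimization, sparse solutions, list decoding, stability, reweighted ℓ_1 minimization, truncated null space property.

**AMS subject classification 2020.** 90C26, 94A12, 94B35, 65K10

## 1 Introduction

Sparse solutions of an underdetermined linear system are often sought through the ℓ_p minimization problem

$$\min_{x\in R^n}\|x\|_p^p,\qquad \text{s.t.}\quad Ax=b,\qquad 0<p<1, \tag{1.1}$$

where $A\in R^{m\times n}$ has rank $m$, or through its truncated form

$$\min_{x\in R^n}\|x_T\|_p^p,\qquad \text{s.t.}\quad Ax=b, \tag{1.2}$$

where $T\subset\{1,\dots,n\}$. A standard method is the iteratively reweighted ℓ_1 minimization algorithm (IRL1) of Candès, Wakin and Boyd [6]. For (1.2), its step from a point $\hat x$ is

$$x^+\in\arg\min_{Ax=b}\ \sum_{i\in T}w_i|x_i|,\qquad w_i=\frac{p}{(|\hat x_i|+\varepsilon)^{1-p}},\qquad \varepsilon>0. \tag{1.3}$$

The reason for giving up convexity is the number of measurements. Recovery of all $K$-sparse vectors by ℓ_1 minimization requires $m$ of order $K\log(n/K)$ for every matrix [11]. For ℓ_p minimization with Gaussian matrices, the coefficient of the logarithm vanishes as $p\to0$ [8]. However, (1.1) is NP-hard, and all its basic feasible solutions are local minimizers [12].

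Chen and Zhou [9] studied the convergence of the IRL1 to stationary points. They also carried the truncated null space property of Wang and Yin [22] over to $p<1$. A matrix satisfies t-NSP$(t,K,\gamma)$ in ℓ_p if

$$\|h_S\|_p\le\gamma\|h_{T\setminus S}\|_p$$

for all $h$ in its null space and all $S\subset T$ with $|T|=t$ and $|S|\le K$.

**Lemma 1.1.** [9, Corollary 3.1] *If $A$ satisfies t-NSP$(|T|,K,\gamma)$ in ℓ_p with $\gamma<1$, then a feasible $x$ with $0<\|x_T\|_0\le K$ is the unique minimizer of (1.2).*

This leaves two questions. The first is how to find the minimizer. The second is what can be done when $m/2<K<m$. In that range uniqueness must fail for some $b$, although a $K$-sparse solution is still sparser than an ordinary basic solution.

Several partial answers are known. Two-step reweighting improves the weak threshold of ℓ_1 minimization for certain random signals [16]. Prony's method uses $2K$ measurements, but its Vandermonde systems can be exponentially ill-conditioned [19]. Parvaresh and Hassibi [20] went beyond the uniqueness bound by algebraic decoding of block sparse signals with random entries, in exact arithmetic. Wu and Verdú [23] showed that about $K$ measurements permit stable recovery of random signals when computation is ignored. Following Krzakala et al. [18], Donoho, Javanmard and Montanari [10] attained this rate efficiently. In their theorem the matrix is random and independent of the signal, and the decoder is given the limiting distribution of the entries.

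In this paper, we attain the same rate with one deterministic matrix for all signals and all perturbations, at the price of a bounded list. Let

$$\sigma_K(x)=\min_{|T|=n-K}\|x_T\|_1,\qquad \mathcal F=\{x\mid Ax=b\},\qquad \mathcal F_K(\tau)=\{x\in\mathcal F\mid \sigma_K(x)\le\tau\}.$$

For fixed $\eta$, large $n$ and $K\le m-\eta n$, Theorem 3.1 gives a matrix and an algorithm which, for every $b$ and $\tau>0$, finds at most $L$ feasible points $\hat x^j$ such that

$$\min_j\|x-\hat x^j\|_1\le C\tau,\qquad \forall\,x\in\mathcal F_K(\tau). \tag{1.4}$$

Here $L$ and $C$ depend only on $\eta$. When $K$ is proportional to $n$, the ratio $m/K$ can thus be arbitrarily close to 1, which is best possible. To our knowledge, no efficient stable method valid for all signals was known at this rate. For any support of size at most $K-\eta n$, independent amplitudes with bounded densities and small noise, the correct point can be selected from the list with high probability (Theorem 3.2).

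Our second result concerns (1.1) and (1.2) themselves. For matrices of this family and small $p$, one step (1.3) from computed starting points gives the global minimum value within a factor $1+\eta$. This holds for every $b$ and every $T$ with $|T^C|\le m-\eta n$, whether or not a sparse solution exists. The same matrices satisfy the t-NSP of nearly the largest possible order (Theorem 4.2).

We use several ideas from coding theory. Over finite fields, Guruswami and Rudra [14] attained the corresponding list decoding limit. Srivastava and Tulsiani [21] and Jeronimo and Singh [15] gave such decoders for the expander construction of Alon, Edmonds and Luby [2], and Steps 2 and 3 of Lemma 3.2 adapt their method. Lemma 2.1 is a real version of arguments in [24] and [17], and Lemma 2.3 follows [3]. Nested parity checks go back to [5], and expander codes over the reals appear in [4, 13].

The list decoders just cited correct errors in large symbols, which correspond to group sparse vectors, and they involve no rounding or noise. We add two ingredients. A graded change of variables makes every sparse vector nearly group sparse, with almost no increase in the support. A refinement procedure then removes the error of this approximation, and its list stays bounded because solutions can separate at only boundedly many scales.

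We write $N(A)$ for the null space, $\|x\|_0$ for the number of nonzero entries, $x_I$ for the restriction to an index set $I$, and $I^C$ for the complement. *Polynomial time* means polynomially many arithmetic operations, linear programs and singular value decompositions of size $O(n)$, with $\eta$ fixed. Our constants are far too large for practical use, and we make no claim for other matrices, such as Gaussian ones.

## 2 Construction of the matrix

Fix $\eta\in(0,1)$, and set

$$q=\lceil16/\eta\rceil,\qquad \Lambda(l)=(ql)^{(l+1)q}.$$

We begin with small matrices. Let $\Phi\in R^{r\times s}$, where $q$ divides $s$ and $s/q\le r\le s$, and put $k=r-s/q$. A *pattern* consists of a set $I\subset\{1,\dots,s\}$ of size $s-k$ and a map $j:I\to\{1,\dots,l\}$. Given data $z\in R^r$ and $a\in R^{s\times l}$, a vector $u$ *fits* this pattern within $\xi\ge0$ if

$$\|\Phi u-z\|_\infty\le\xi\qquad\text{and}\qquad |u_i-a_{i,j(i)}|\le\xi,\quad i\in I.$$

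Let $X(z,a,\xi)$ be the set of vectors that fit some pattern within $\xi$.

**Definition 2.1.** *The matrix $\Phi$ is $l$-generic if any $r$ of its columns are linearly independent and $|X(z,a,0)|\le\Lambda(l)$ for all $z$ and $a$.*

It is important that $\Lambda(l)$ does not depend on $s$.

**Lemma 2.1.** *For given $r,s,l$, all matrices outside the zero set of some nonzero polynomial are $l$-generic.*

**Proof** We first exclude the matrices with a vanishing $r\times r$ minor. Let $e=(l+1)q$ and $t=e+1$. Suppose that some $X(z,a,0)$ contains $t$ linearly independent vectors, which form the columns of $U\in R^{s\times t}$. Fix their patterns, and fix $t$ rows of $U$ that form an invertible matrix.

The equation $\Phi U=[z,\dots,z]$ expresses the corresponding $t$ columns of $\Phi$ as rational functions of $a$, $z$, the $tk$ free entries of $U$ and the other columns of $\Phi$. The number of these variables is

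$$sl+r+tk+r(s-t)\le rs+(l+1)s-ts/q<rs.$$

Hence the $rs$ entries of $\Phi$ satisfy a nontrivial polynomial relation, which depends only on the chosen patterns and rows. There are finitely many choices. After excluding all these zero sets, every $X(z,a,0)$ spans a space of dimension at most $e$.

Let $W\subset N(\Phi)$ be spanned by the differences of points of $X(z,a,0)$, and let $u$ fit $(I,j)$ exactly. A nonzero vector in $W$ has more than $r$ nonzero entries, so at least $r-k=s/q$ of them lie in $I$. Choose $i_1,\dots,i_e\in I$ successively. As long as a nonzero vector of $W$ vanishes at all earlier indices, take the next index in its support. Otherwise take any index of $I$.

There are at least $s/q$ choices at each step, and no nonzero vector of $W$ vanishes at all of $i_1,\dots,i_e$. Thus $u$ is the only point of $X(z,a,0)$ consistent with the sequence $(i_\nu,j(i_\nu))_{\nu\le e}$. Each $u$ accounts for at least $(s/q)^e$ of the $(sl)^e$ possible sequences, which gives $|X(z,a,0)|\le(ql)^e$. □

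**Lemma 2.2.** *If $\Phi$ is $l$-generic, there is a constant $c$, depending only on $\Phi,l,q$, such that the following statements hold.*

*(1) For all $u\in R^s$ and $|I|\ge s-r$,*

$$\|u\|_\infty\le c\,(\|\Phi u\|_\infty+\|u_I\|_\infty). \tag{2.1}$$

*(2) Given $z,a,\xi$, a bounded number of operations produces a set $Y$ of at most $\Lambda(l)$ vectors such that $\|\Phi u-z\|_\infty\le c\xi$ for $u\in Y$, and every point of $X(z,a,\xi)$ is within $c\xi$ of $Y$ in the maximum norm.*

**Proof** Statement (1) holds because the columns outside $I$ are linearly independent.

For (2), solve a small linear program for each pattern $\pi$ to find, if possible, a vector $u^\pi$ that fits $\pi$ within $\xi$. Let $\Pi$ be the set of patterns for which this succeeds. The conditions

$$\bar u^\pi\ \text{fits}\ \pi\ \text{exactly for the data}\ (\bar z,\bar a),\qquad \pi\in\Pi,$$

form a homogeneous linear system in the unknowns $(\bar z,\bar a,(\bar u^\pi)_{\pi\in\Pi})$. The point $(z,a,(u^\pi))$ violates each equation by at most $\xi$. Let $(\bar z,\bar a,(\bar u^\pi))$ be its orthogonal projection onto the solution space. Only finitely many systems can occur, so the projection moves each entry by at most a constant times $\xi$.

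Take $Y=\{\bar u^\pi\mid\pi\in\Pi\}$. Since $Y\subset X(\bar z,\bar a,0)$, we have $|Y|\le\Lambda(l)$ and $\Phi u=\bar z$ on $Y$. If $u$ fits $\pi$ within $\xi$, then $\pi\in\Pi$, and (2.1) bounds $u-u^\pi$ by a constant times $\xi$. Enlarging $c$ gives (2). □

**Lemma 2.3.** *Let $0<\zeta\le1$. Let $P\in R^{N\times N}$ be doubly stochastic with*

$$\|P-N^{-1}\mathbf 1\mathbf 1^T\|_2\le\zeta^2/2, \tag{2.2}$$

*and let $0\le Z\le P$ entrywise. From a singular value decomposition of $Z$, one can compute at most $Q_0$ vectors such that, for every $\chi\in\{0,1\}^N$, one of them is within Euclidean distance $2\zeta\sqrt N$ of $Z\chi$. The number $Q_0$ depends only on $\zeta$.*

**Proof** Suppose that $Z$ has $\nu\ge1$ singular values above $\zeta$. Let $u_i,v_j\in R^\nu$ be the rows of the matrices of corresponding left and right singular vectors. Put $U_i=u_iu_i^T/\|u_i\|_2$ and $V_j=v_jv_j^T/\|v_j\|_2$, with value zero for a zero row. Since $\sum_iu_iu_i^T=I$, we have $\sum_i\|U_i\|_F^2=\sum_i\|u_i\|_2^2=\nu$ and

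$$\Big\|\sum_iU_i\Big\|_F^2\le\sum_{i,i'}|\langle u_i,u_{i'}\rangle|\le N\Big(\sum_{i,i'}\langle u_i,u_{i'}\rangle^2\Big)^{1/2}=N\sqrt\nu.$$

The same holds for the $V_j$. The Cauchy–Schwarz inequality, $\|P\|_2=1$ and (2.2) give

$$\begin{aligned}(\nu\zeta)^2&\le\Big(\sum_{i,j}P_{ij}|\langle u_i,v_j\rangle|\Big)^2\\&\le\Big(\sum_{i,j}P_{ij}\|u_i\|_2\|v_j\|_2\Big)\Big(\sum_{i,j}P_{ij}\langle U_i,V_j\rangle\Big)\le\nu\Big(\sqrt\nu+\frac{\zeta^2\nu}2\Big).\end{aligned}$$

Hence $\nu\le4\zeta^{-4}$, which is also true if $\nu=0$. The vector $Z\chi$ is within $\zeta\sqrt N$ of its projection onto the span of these $\nu$ left singular vectors. The projection has norm at most $\sqrt N$. A grid in this span, of size bounded in terms of $\zeta$, approximates all such projections within $\zeta\sqrt N$. □

We also need two known constructions. Both are deterministic and take polynomial time.

**Lemma 2.4.** *(1)* [1, Theorem 1.3] *For every even $\Delta\ge4$ and all large $N$, one can construct a $\Delta$-regular graph on $N$ vertices whose nontrivial eigenvalues have modulus at most $3\sqrt\Delta$.*

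*(2)* [7], [4, Lemma 16] *There is $\theta=\theta(q)\in(0,1)$ such that, for all large $n$, one can construct a matrix $E$ with $n$ columns and at most $n/q$ rows satisfying*

$$\|h_S\|_1\le\tfrac14\|h\|_1,\qquad \forall\,h\in N(E),\quad |S|\le\theta n. \tag{2.3}$$

In (2), $E$ is the adjacency matrix of a lossless expander with loss $1/10$.

Now we choose the constants. Set $L_1=q\Lambda(1)$ and $L_2=\Lambda(L_1)$. Choose $\zeta>0$, and then a multiple $\Delta$ of $2q$, such that

$$16q^2L_1^2L_2\,\zeta^2\le\theta/2,\qquad 3/\sqrt\Delta\le\zeta^2/2. \tag{2.4}$$

Put $B=q\Delta$. Until the proof of Theorem 3.1, let $n$ be a large multiple of $B$ and let $0\le K\le(1-\eta)n$. Set

$$N=n/\Delta,\qquad \kappa=\lceil qK/n\rceil,\qquad r=(\kappa+6)\Delta/q.$$

Since $\kappa\le q-15$, we have $r<\Delta$. By Lemma 2.1, we can fix the following integer matrices.

- A matrix $G\in R^{B\times B}$ such that the submatrix $G_j$ of its first $j\Delta$ rows is 1-generic for $j=1,\dots,q$. In particular, $G$ is invertible.
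- An $L_1$-generic matrix $H\in R^{r\times\Delta}$, one for each of the finitely many values of $\kappa$.

We use three partitions of $\{1,\dots,n\}$. The *blocks* $\beta$ are consecutive intervals of length $B$. Each block consists of $q$ consecutive *groups* $g$ of length $\Delta$. The $N$ *cells* $c$ also have size $\Delta$, and are chosen so that $(|c\cap g|)_{c,g}$ is the adjacency matrix in Lemma 2.4(1). Then $P_{cg}=|c\cap g|/\Delta$ satisfies (2.2).

For a small rational $\delta\in(0,1)$, to be fixed last, define

$$D=\mathrm{diag}(\delta I_\Delta,\delta^2I_\Delta,\dots,\delta^qI_\Delta),\qquad \Psi=\mathrm{diag}(DG,\dots,DG)\in R^{n\times n},$$

$$\mathcal N_0=\{h\in R^n\mid Eh=0,\ \ Hh_c=0\ \text{for every cell}\ c\}.$$

Counting equations gives

$$\mathrm{codim}\,\mathcal N_0\le(\kappa+7)n/q\le K+8n/q. \tag{2.5}$$

The measurement matrix will be any $A$ with $\Psi N(A)\subset\mathcal N_0$.

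## 3 Convergence analysis

We work in the variables $y=\Psi x$. Let $\mathcal N$ be any subspace of $\mathcal N_0$, let $\mathcal Y$ be a translate of $\mathcal N$, and put

$$\rho(y)=\min_{\|x\|_0\le K}\|y-\Psi x\|_1.$$

The function $\rho$ is positively homogeneous and 1-Lipschitz in ℓ_1. It can be evaluated in polynomial time: enumerate the supports in each block, and distribute the budget $K$ among the blocks by dynamic programming.

In Lemmas 3.2 and 3.3, the constants in $O(\cdot)$ depend only on $q,\Delta,G,H$. In particular, **they do not depend on $\delta$**.

**Lemma 3.1.** *Suppose that at most $(\kappa+4)N/q$ groups are declared erased. Call a cell overloaded if more than $(\kappa+5)\Delta/q$ of its indices lie in erased groups. Then at most $\theta N/2$ cells are overloaded.*

**Proof** Let $\chi$ indicate the erased groups, and let $\mu$ be its mean. By (2.2), $\|P\chi-\mu\mathbf 1\|_2^2\le\zeta^2N$. An overloaded cell has $(P\chi)_c-\mu>1/q$. Hence there are at most $q^2\zeta^2N\le\theta N/2$ of them. □

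Given $\hat y\in\mathcal Y$ and $\varepsilon>0$, we call $y\in\mathcal Y$ *admissible for* $(\hat y,\varepsilon)$ if

$$\|y-\hat y\|_1\le\varepsilon n,\qquad \rho(y)\le\delta\varepsilon n.$$

For such $y$, write $h=y-\hat y\in\mathcal N$, and choose a $K$-sparse $x$ attaining $\rho(y)$. A block $\beta$ is *good* if

$$\|h_\beta\|_\infty\le2qB\varepsilon,\qquad \|y_\beta-DGx_\beta\|_\infty\le2qB\delta\varepsilon, \tag{3.1}$$

and *bad* otherwise. By Markov's inequality, at most a fraction $1/q$ of the blocks are bad. A good block satisfies

$$\|\hat y_\beta-DGx_\beta\|_\infty\le4qB\varepsilon. \tag{3.2}$$

Put $j_\beta=\lceil\|x_\beta\|_0/\Delta\rceil+1$. The *head* of $\beta$ consists of its first $\min\{j_\beta,q\}$ groups, and has at most $\|x_\beta\|_0+2\Delta$ indices. Therefore

$$\text{the heads and the bad blocks contain at most }(\kappa+3)N/q\text{ groups.} \tag{3.3}$$

**Lemma 3.2.** *Let $\delta$ be sufficiently small in terms of $\eta$, and let $Q=Q_0^{L_1L_2}$. Given $\hat y\in\mathcal Y$ and $\varepsilon>0$, one can compute in polynomial time at most $Q$ points of $\mathcal Y$ such that every admissible $y$ is within ℓ_1 distance $\varepsilon n/8$ of one of them.*

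**Proof** The computation uses only $\hat y$ and $\varepsilon$. To analyze it, fix an admissible $y$ and declare the groups in (3.3) erased.

*Step 1. Lists for blocks.* For each block $\beta$ and each $j<q$, apply Lemma 2.2 to $G_j$. Use $a=0$, take for $z$ the first $j\Delta$ entries of $D^{-1}\hat y_\beta$, and take $\xi=4qB\delta^{-j}\varepsilon$. For each resulting vector $u$, record $DGu-\hat y_\beta$. Pad the record of each block with zero vectors to length $L_1$, and assemble the records into vectors $o^1,\dots,o^{L_1}\in R^n$.

Let $\beta$ be good with $j=j_\beta<q$. Since $\|x_\beta\|_0\le(j-1)\Delta$, (3.2) shows that $x_\beta\in X(z,0,\xi)$. Thus one of the vectors $u$ satisfies $\|x_\beta-u\|_\infty=O(\delta^{-j}\varepsilon)$. We have

$$h_\beta-(DGu-\hat y_\beta)=(y_\beta-DGx_\beta)+DG(x_\beta-u).$$

Outside the head, the entries of $D$ are at most $\delta^{j+1}$, so the right side is $O(\delta\varepsilon)$ there. Hence every unerased group $g$ has a label $l(g)\le L_1$ such that

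$$|h_i-o_i^{l(g)}|\le C_1\delta\varepsilon,\qquad i\in g, \tag{3.4}$$

where $C_1$ is independent of $\delta$.

*Step 2. Lists for cells.* For each cell $c$, apply Lemma 2.2 to $H$ with $z=0$, $a=(o_i^l)_{i\in c,\,l\le L_1}$ and $\xi=C_1\delta\varepsilon$. Pad with zero vectors and assemble the results into $u^1,\dots,u^{L_2}\in R^n$. Then

$$\|Hu_c^\alpha\|_\infty=O(\delta\varepsilon)\qquad\text{for all }c,\alpha. \tag{3.5}$$

If $c$ is not overloaded, it has at most $r-\Delta/q$ erased indices. By (3.4) and $Hh_c=0$, we have $h_c\in X(0,a,\xi)$. So for some $\alpha$,

$$\|h_c-u_c^\alpha\|_\infty\le C_2\delta\varepsilon, \tag{3.6}$$

where $C_2$ is independent of $\delta$.

*Step 3. Selection.* For $\alpha\le L_2$ and $l\le L_1$, form the matrix

$$Z^{\alpha l}_{cg}=\frac1\Delta\,\#\{i\in c\cap g\mid |u_i^\alpha-o_i^l|\le(C_1+C_2)\delta\varepsilon\}.$$

It satisfies $0\le Z^{\alpha l}\le P$. Let $\chi^l$ indicate the unerased groups with label $l$, and define the score vectors

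$$s^\alpha=\sum_lZ^{\alpha l}\chi^l.$$

The labels are unknown. However, Lemma 2.3 gives at most $Q_0$ guesses for each term $Z^{\alpha l}\chi^l$, and we try all of the at most $Q$ combinations. Each combination gives estimates $\hat s^\alpha$. From these we define $\hat h$ by $\hat h_c=u_c^{\alpha(c)}$, where $\alpha(c)$ maximizes $\hat s_c^\alpha$.

For one combination, $\|\hat s^\alpha-s^\alpha\|_2\le2L_1\zeta\sqrt N$ for all $\alpha$. Consider this combination. By (2.4), at most $\theta N/2$ cells have $|\hat s_c^\alpha-s_c^\alpha|>1/(2q)$ for some $\alpha$. Let $S$ be the union of these cells and the overloaded cells. Lemma 3.1 gives $|S|\le\theta n$.

Let $c$ be any other cell. By (3.4), the index $\alpha$ in (3.6) has $s_c^\alpha\ge1-(\kappa+5)/q$. Consequently

$$s_c^{\alpha(c)}\ge1-(\kappa+6)/q=1-r/\Delta.$$

By the definition of the score and (3.4), $|\hat h_i-h_i|\le(2C_1+C_2)\delta\varepsilon$ for at least $\Delta-r$ indices of $c$. Applying (2.1) to $\hat h_c-h_c$ and using (3.5), we obtain

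$$\|(\hat h-h)_{S^C}\|_\infty=O(\delta\varepsilon). \tag{3.7}$$

*Step 4. Correction.* For each combination, compute

$$\tilde h\in\arg\min_{v\in\mathcal N}\|v-\hat h\|_1$$

and output $\hat y+\tilde h$. For the combination above, put $v=\tilde h-h\in\mathcal N$ and $e=\hat h-h$. From $\|v-e\|_1\le\|e\|_1$ and (2.3),

$$\tfrac12\|v\|_1\le\|v_{S^C}\|_1-\|v_S\|_1\le2\|e_{S^C}\|_1.$$

By (3.7), $\|\hat y+\tilde h-y\|_1=O(\delta\varepsilon n)$. This is at most $\varepsilon n/8$ for small $\delta$. □

Repeated use of Lemma 3.2 multiplies the length of the list by $Q$ each time. The next lemma allows us to stop this growth.

**Lemma 3.3.** *Let $\delta$ be sufficiently small in terms of $\eta$, and let*

$$J=q\,2^B\big(1+\log_2(4qB/\delta)\big).$$

*For each $\hat y\in\mathcal Y$, there are at most $J$ integers $t$ such that some $y$ admissible for $(\hat y,2^t)$ satisfies $\|y-\hat y\|_1>2^{t-1}n$.*

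**Proof** For a block $\beta$ and $S\subset\{1,\dots,B\}$, let

$$\mu_{\beta,S}=\min\{\|\hat y_\beta-DGu\|_\infty\mid \mathrm{supp}\,u\subset S\}.$$

Call $t$ *critical* for $\beta$ if $\delta2^t<\mu_{\beta,S}\le4qB2^t$ for some $S$. Each block has at most $J/q$ critical integers. Hence at most $J$ integers are critical for more than a fraction $1/q$ of the blocks.

Let $t$ be any other integer, let $\varepsilon=2^t$, and let $y$ be admissible. Erase the groups in (3.3) and all blocks for which $t$ is critical. At most $(\kappa+4)N/q$ groups are erased.

Consider a block $\beta$ containing an unerased group. Put $j=j_\beta$ and $S=\mathrm{supp}\,x_\beta$. By (3.2), $\mu_{\beta,S}\le4qB\varepsilon$. Since $t$ is not critical, there is $u$ supported in $S$ with $\|\hat y_\beta-DGu\|_\infty\le\delta\varepsilon$. Then $\|DG(x_\beta-u)\|_\infty=O(\varepsilon)$. The vector $x_\beta-u$ has fewer than $j\Delta$ nonzero entries, so (2.1) for $G_j$ gives $\|x_\beta-u\|_\infty=O(\delta^{-j}\varepsilon)$. It follows that

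$$h_\beta=(y_\beta-DGx_\beta)+DG(x_\beta-u)+(DGu-\hat y_\beta)$$

is $O(\delta\varepsilon)$ outside the head.

Thus $h_i=O(\delta\varepsilon)$ at every unerased index. By (2.1) for $H$, the same holds on every cell that is not overloaded. Lemma 3.1 and (2.3) now give $\|h\|_1=O(\delta\varepsilon n)$, which is at most $\varepsilon n/2$ for small $\delta$. □

We now fix $\delta=\delta(\eta)$ so that both lemmas hold, and put $L=\lfloor Q^J\rfloor$.

**Lemma 3.4.** *(1) Every $h\in\mathcal N$ satisfies $\delta\|h\|_1\le\rho(h)$.*

*(2) Let $\tau\ge0$. A subset of $\{y\in\mathcal Y\mid\rho(y)\le\tau\}$ whose points have mutual ℓ_1 distances at least $\tau/\delta$ has at most $L$ elements.*

**Proof** If $\rho(h)<\delta\|h\|_1$, then $2^tnh/\|h\|_1$ is admissible for $(0,2^t)$ in $\mathcal Y=\mathcal N$ for every integer $t$. This contradicts Lemma 3.3 and proves (1).

For (2), it suffices to consider a finite nonempty set $Y_0$. Suppose that $Y_i$ has at least two points, and let $R_i\ge\tau/\delta$ be its diameter. All its points are admissible for $(\hat y,R_i/n)$, for any $\hat y\in Y_i$. By Lemma 3.2, it has a subset $Y_{i+1}$ of diameter at most $R_i/4$ with $|Y_{i+1}|\ge|Y_i|/Q$. After some number $\nu$ of steps we reach a single point $y^*$, and $|Y_0|\le Q^\nu$.

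For each $i<\nu$, the set $Y_i$ contains a point whose distance from $y^*$ lies in $[R_i/2,R_i]$. Each of these distances is at most half the preceding one, so they lie in distinct intervals $(2^{t-1}n,2^tn]$. Each point is admissible for the corresponding $(y^*,2^t)$, because its distance from $y^*$ is at least $\tau/\delta$. Lemma 3.3 gives $\nu\le J$. □

**Theorem 3.1.** *For every $\eta\in(0,1)$ there are constants $n_0$, $L$ and $C\ge1$ with the following property. Let $n\ge n_0$, $\eta n\le m\le n$ and $K=\lfloor m-\eta n\rfloor$. One can construct, deterministically and in polynomial time, a rational matrix $A\in R^{m\times n}$ of rank $m$ such that the following statements hold.*

*(1) For every $b$, the system $Ax=b$ has at most $L$ solutions with $\|x\|_0\le K$.*

*(2) Given $b$, $\tau>0$ and any $x^0\in\mathcal F$, one can compute at most $L$ points of $\mathcal F$ satisfying (1.4). The computation has $O(\log(2+\|x^0\|_1/\tau))$ rounds, each taking time polynomial in $n$.*

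*(3) Every $h\in N(A)$ satisfies*

$$\|h\|_1\le C\sigma_K(h). \tag{3.8}$$

**Proof** Let $n'$ be the least multiple of $B$ with $n'\ge n$. Apply the construction in dimension $n'\le2n$, and regard $R^n$ as a subspace of $R^{n'}$ by appending zeros. By (2.5), the space $\{h\in R^n\mid\Psi h\in\mathcal N_0\}$ has codimension at most $K+16n/q\le m$ in $R^n$. Take independent equations for this space, and complete them by unit rows to a matrix $A$ of rank $m$. The preceding lemmas apply to $\mathcal N=\Psi N(A)$ and $\mathcal Y=\Psi\mathcal F$.

The ℓ_1 operator norms $\|\Psi\|$ and $\|\Psi^{-1}\|$ depend only on $\eta$, and $\rho(\Psi x)\le\|\Psi\|\sigma_K(x)$. Choose an integer $\nu$ with $8^\nu\ge6/\delta$, and set

$$C=8^\nu\delta^{-1}\|\Psi\|\,\|\Psi^{-1}\|.$$

Statements (1) and (3) follow from Lemma 3.4.

For (2), put $\tau'=\|\Psi\|\tau$ and $Y=\{y\in\mathcal Y\mid\rho(y)\le\tau'\}$, so that $\Psi\mathcal F_K(\tau)\subset Y$. We maintain at most $L$ points of $\mathcal Y$ whose balls of radius $R$ cover $Y$. By Lemma 3.4(1), applied to $y-\Psi x^0$, we may start with the single point $\Psi x^0$ and

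$$R=(\tau'+\|\Psi x^0\|_1)/\delta.$$

As long as $R'=8^{-\nu}R$ satisfies $\tau'\le\delta R'$, perform the following round.

1. Apply Lemma 3.2 to every point of the list, $\nu$ times in succession. This gives at most $LQ^\nu$ points whose balls of radius $R'$ cover $Y$.
2. Delete the points with $\rho>2R'$. Their balls do not meet $Y$.
3. Keep a maximal subset with mutual distances at least $2R'/\delta$.

By Lemma 3.4(2), at most $L$ points remain. They cover $Y$ with radius $R'+2R'/\delta\le R/2$, so we replace $R$ by $R/2$.

The process stops after the stated number of rounds, with $R<8^\nu\tau'/\delta$. Applying $\Psi^{-1}$ to the final list gives (1.4). □

**Remark 1.** *The number of measurements is optimal up to the term $\eta n$. Statement (1) forces any $K$ columns to be independent, so $m\ge K$. If $0<m=K<n$, then a generic $b$ has $\binom nK\ge n$ different $K$-sparse solutions.*

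**Remark 2.** *Arbitrary measurement noise is covered. Replace $A$ by $(AA^T)^{-1/2}A$, which has the same null space and orthonormal rows. If $b=Ax+e$, then $x+A^Te\in\mathcal F$ and $\|A^Te\|_1\le\sqrt n\|e\|_2$. Hence, whenever $\tau\ge\sigma_K(x)+\sqrt n\|e\|_2$, one of the computed points is within ℓ_1 distance $(C+1)\tau$ of $x$.*

A list is unavoidable when $m<2K\le n$. The next theorem shows that it is needed only for exceptional amplitudes, whatever the support.

**Theorem 3.2.** *Let $A,K,C$ be as in Theorem 3.1. There is $c=c(\eta)>0$ with the following property. Let $S$ be any index set of size $K_1\le K-\eta n$. Let $\bar x$ be supported on $S$, with independent entries on $S$ whose densities are at most $1/\omega$. With probability at least $1-2^{-n}$, for all $0<\tau\le c\omega n$ and all $b=A(\bar x+e)$ with $\|e\|_1\le\tau$, a point $\hat x$ of the computed list with least $\sigma_{K_1}$ satisfies*

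$$\|\hat x-\bar x\|_1\le(C+1)^2\tau.$$

**Proof** Put $\nu=K-K_1\ge\eta n$ and $\tau_0=(C+2)c\omega n$. Fix $S'$ with $|S'|=K_1$ and $|S\setminus S'|\ge\nu$. Consider the event that some $x$ satisfies

$$Ax=A\bar x,\qquad \|x_{(S')^C}\|_1\le\tau_0.$$

Choose $I\subset S\setminus S'$ of size $\nu$, and condition on the entries of $\bar x$ outside $I$. Suppose that two values $\bar x,\bar x'$ lie in the event, with witnesses $x,x'$. Then $h=(\bar x-\bar x')-(x-x')$ lies in $N(A)$ and has ℓ_1 norm at most $2\tau_0$ outside $S'\cup I$. By (3.8),

$$\|\bar x-\bar x'\|_1\le\|h_I\|_1+2\tau_0\le2(C+1)\tau_0.$$

An ℓ_1 ball of radius $R$ in $R^\nu$ has volume $(2R)^\nu/\nu!\le(6R/\nu)^\nu$. Hence the event has probability at most

$$\big(12(C+1)(C+2)c/\eta\big)^\nu\le4^{-n},$$

if $c$ is small in terms of $\eta$. With probability at least $1-2^{-n}$, it occurs for no $S'$.

Assume this. Since $\bar x+e\in\mathcal F_K(\tau)$, the selected point has $\sigma_{K_1}(\hat x)\le(C+1)\tau$. Thus $x=\hat x-e$ satisfies $Ax=A\bar x$ and $\sigma_{K_1}(x)\le(C+2)\tau\le\tau_0$. The set $S'$ of its $K_1$ largest entries must have $|S\setminus S'|<\nu$, and so $|S\cup S'|\le K$. Now (3.8) gives $\|x-\bar x\|_1\le C(C+2)\tau$, and the result follows. □

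## 4 Approximate global solution of truncated ℓ_p minimization

In this section, we use the computed points as starting points for the IRL1. First we show that they lead to every sparse solution exactly.

**Theorem 4.1.** *Let $A,K,C$ be as in Theorem 3.1, let $0<p<1$ and $T=\{1,\dots,n\}$, and compute the list with $\tau=\varepsilon/C$. Let $x^*\in\mathcal F$ be $K$-sparse, with all nonzero entries of modulus at least $\omega>2C^{1/(1-p)}\varepsilon$. Then $x^*$ is the unique solution of (1.3) for some point $\hat x$ of the list.*

**Proof** Take $\hat x$ with $\|\hat x-x^*\|_1\le\varepsilon$, and let $S=\mathrm{supp}\,x^*$. Then $w_i\le p\omega^{p-1}$ on $S$ and $w_i\ge p(2\varepsilon)^{p-1}$ on $S^C$. For $0\ne h\in N(A)$, (3.8) gives $0<\|h\|_1\le C\|h_{S^C}\|_1$. Therefore

$$\sum_{i\in S}w_i|h_i|\le Cp\omega^{p-1}\|h_{S^C}\|_1<\sum_{i\in S^C}w_i|h_i|,$$

and $x^*+h$ has a larger weighted norm than $x^*$. □

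The last theorem makes no assumption on $b$.

**Theorem 4.2.** *For every $\eta\in(0,1)$ there are $p_0\in(0,1)$ and $n_1$ with the following property. Let $n\ge n_1$ and $\eta n\le m\le n$, and let $A$ be the matrix of Theorem 3.1 with $\eta^2/16$ in place of $\eta$. For $0<p\le p_0$, the following statements hold.*

*(1) If $d+2K_1\le m-\eta n$, then $A$ satisfies t-NSP$(n-d,K_1,\gamma)$ in ℓ_p for some $\gamma<1$.*

*(2) For every $b$ and every $T$ with $|T^C|\le m-\eta n$, one can compute $O(p^{-1}\log n)$ pairs $(\hat x,\varepsilon)$, in time polynomial in $n$ and $1/p$, such that for one of them a basic optimal solution $x^+$ of (1.3) satisfies*

$$\|x_T^+\|_p^p\le(1+\eta)\min_{Ax=b}\|x_T\|_p^p. \tag{4.1}$$

**Proof** Let $K$ and $C$ be given by Theorem 3.1. For large $n$ we have $m-K\le\eta^2n/8$. Choose $p_0$ so that

$$p_0C\le\eta^2/16,\qquad 3^{p_0}\le1+\eta/4,\qquad (1+p_0)C^{p_0}\le1+\eta/2. \tag{4.2}$$

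To prove (1), let $0\ne h\in N(A)$, and let $s$ be the $(K+1)$th largest modulus of its entries. By (3.8), $\|h\|_1\le Cns$. Let $S\subset T$ with $|S|\le K_1$ and $|T|=n-d$. The inequalities of Hölder and Young, with (4.2), give

$$\|h_S\|_p^p\le K_1^{1-p}(Cns)^p\le C^p(K_1+pn)s^p\le(K_1+\eta n/2)s^p.$$

On the other hand, $T\setminus S$ contains at least $K-d-K_1\ge K_1+7\eta n/8$ entries of modulus at least $s$. This proves (1).

Now we prove (2). Put $d=|T^C|$ and $k=K-d\ge\eta n/2$. By (3.8), the columns indexed by $T^C$ are independent. Hence $\{x_T\mid x\in\mathcal F\}$ is an affine space of codimension $m-d$. Its basic solutions, which are the ones meant in (2), have at most $m-d$ nonzero entries. By concavity on each orthant, (1.2) has a minimizer $x^*$ of this kind. Write $v=\|x_T^*\|_p^p$.

Let $x^0$ minimize $\|x_T\|_1$ on $\mathcal F$, with value $\mu$. If $\mu=0$, the pair $(x^0,1)$ suffices, so assume $\mu>0$. Translating by a vector supported on $T^C$ does not change the problem, so we may assume $\|x^0\|_1=\mu$. We have

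$$\mu^p\le\|x_T^*\|_1^p\le v\le n\mu^p.$$

Let $t$ be the $k$th largest modulus of the entries of $x_T^*$. Then

$$kt^p\le v,\qquad t\le n^{1/p}\mu,\qquad \sigma_K(x^*)\le nt.$$

Set $\varepsilon_0=\mu(\eta/(2n))^{1/p}$. For each $\varepsilon=2^j\varepsilon_0\le2n^{1/p}\mu$ with $j\ge0$, compute the list of Theorem 3.1 with $\tau=n\varepsilon$, and pair its points with $\varepsilon$. This gives the stated number of pairs and the stated running time.

Let $\varepsilon$ be the least of these values with $\varepsilon\ge t$. Its list contains a point $\hat x\in\mathcal F$ with $\|\hat x-x^*\|_1\le Cn\varepsilon$. Consider

$$f(x)=\sum_{i\in T}\big((|x_i|+\varepsilon)^p-\varepsilon^p\big).$$

By concavity, (1.3) and the Lipschitz constant $p\varepsilon^{p-1}$ of $f$ in ℓ_1,

$$f(x^+)\le f(\hat x)+\sum_{i\in T}w_i(|x_i^+|-|\hat x_i|)\le f(\hat x)\le f(x^*)+pCn\varepsilon^p.$$

Let $I\subset T$ be a set of $m-d$ indices containing the support of $x_T^*$. Since $\|x_T^+\|_0\le m-d$, we obtain

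$$\|x_T^+\|_p^p\le f(x^+)+(m-d)\varepsilon^p\le\sum_{i\in I}(|x_i^*|+\varepsilon)^p+pCn\varepsilon^p. \tag{4.3}$$

If $\varepsilon=\varepsilon_0$, the right side is at most $v+2n\varepsilon_0^p\le(1+\eta)v$.

Otherwise $\varepsilon\le2t$. The $k$ largest entries in $I$ satisfy $|x_i^*|+\varepsilon\le3|x_i^*|$, and the other $m-K$ entries satisfy $|x_i^*|+\varepsilon\le3t$. From (4.3), $t^p\le v/k$ and (4.2),

$$\|x_T^+\|_p^p\le3^p\Big(1+\frac{m-K+pCn}{k}\Big)v\le\Big(1+\frac\eta4\Big)\Big(1+\frac{3\eta}8\Big)v\le(1+\eta)v.$$

This proves (4.1). □

**Remark 3.** *The order in Theorem 4.2(1) is optimal up to the term $\eta n$. If $K_1\ge1$ and $m<d+2K_1\le n$, there is a nonzero null vector supported on some $d+2K_1$ indices. Among these, take for $T^C$ the indices of the $d$ smallest moduli and for $S$ those of the $K_1$ largest. The t-NSP then fails for every $\gamma<1$.*
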